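# Order-Optimal Identification of Gaussian FIR Systems with Binary Input and Output Observations: The Value of Computation at the Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately an FIR system can be identified when its input and its output each reach the estimator at one bit per sample, and how the answer depends on whether the quantizers can compute. The input and noise are zero-mean white Gaussian with known variances, the order $N$ is known, and feedback from the estimator is unrestricted. For each of the four ways of placing computation, we prove lower and upper bounds on the asymptotic local minimax mean square error. They match for every system and every noise level $\sigma>0$, up to factors that depend only on $N$. If both quantizers merely compare their signals with adjustable thresholds, then every system with at least two nonzero taps has an error floor: however the thresholds are adapted, the mean square error multiplied by the sample size does not vanish with $\sigma$. For a fixed nonzero system and small $\sigma$, this normalized error has order $\sigma$ with computation at the input quantizer, and order $\sigma^2$ with computation at both. With computation at the output quantizer alone, it has order $\sigma$ if the system has no zeros on the unit circle, and order $\sigma^{2/(2k+1)}$ if the largest multiplicity of such a zero is $k$.

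## I. Introduction

Sensors that report over low-rate digital links may be able to send only one bit per sample. The simplest such sensor is a comparator whose threshold is set remotely. A more expensive one stores its samples and computes the bit that it sends. Both use the same forward bandwidth, so a designer needs to know how much accuracy the processor buys, and at which sensor it should be placed. We answer these questions for FIR systems driven by a white Gaussian input that is measured rather than designed.

Identification from binary outputs with a known input is well understood [2], [3]. In Gaussian noise, an adaptive threshold attains $\pi/2$ times the Cramér–Rao bound of the unquantized data [4]. The same factor is optimal for adaptive one-bit estimation of a Gaussian mean [5]. A computing quantizer that observes both the input and the output removes this factor [6]. With a known input, computation is therefore worth only a constant.

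Less is known when the input is binary as well. Gain systems were treated in [7], [8]. Leong, Weyer and Nair [1] gave strongly consistent schemes for FIR systems of any order, both with and without computation at the quantizers. Their simulations favoured computation, but they cautioned that their schemes were not directly comparable, and they left convergence rates open. Hill and Slawski [9] obtained rates for linear regression from dithered one-bit data, with a Cramér–Rao bound for their protocol in the case of one regressor. Estimation of a correlation from i.i.d. pairs by computing terminals was studied in [10], [11]. We know of no earlier lower bound that uses the comparator structure and covers all ways of adapting both thresholds. The difficulty is that successive outputs share unobserved inputs, so the estimator can aim each threshold using everything it has inferred about them.

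In this paper we take the setting of [1], with zero-mean white Gaussian input and noise of known variances. The results below concern the asymptotic local minimax error, and are sharp up to factors depending only on the order $N$.

- We find the optimal error with two comparators. For systems with at least two nonzero taps it stays bounded away from zero as the noise vanishes. Gain systems have no such floor.
- We find the optimal error when exactly one quantizer computes. If this is the output quantizer, the error is governed by a fixed point equation in the frequency response, and it deteriorates when there are zeros on the unit circle. Up to a constant, a single processor is always at least as useful at the input.
- When both quantizers compute, the order of the unquantized error is attained, and no storage is needed. In contrast to the known-input case, the gain from computation is thus unbounded.

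Section II sets up the problem and treats two comparators. Section III treats computation at the input (Section III-A), at the output (Section III-B) and at both (Section III-C), and compares the results at low noise (Section III-D). The longer proofs are in the Appendix.

## II. Quantizers Without Computation

### A. Data Generating System and Model

The data are generated by
$$y_t=b^\top\varphi_t+\sigma w_t,\qquad \varphi_t=(u_{t-1},\dots,u_{t-N})^\top ,$$
where $b\in\mathbb R^N$ is unknown. The following assumptions hold throughout.

*Assumption 1:* The variables $u_t,w_t$, $t\in\mathbb Z$, are independent and $\mathcal N(0,1)$.

*Assumption 2:* $N$ and $\sigma>0$ are known.

*Assumption 3:* At each time $t=1,\dots,T$ the input quantizer sends a bit $s_t$ and the output quantizer sends a bit $z_t$. The estimator may feed back any function of the *history*, which consists of the bits sent before time $t$ and a random seed independent of the signals.

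A *comparator* sends $s_t=\mathbb 1(u_t>c_t)$ or $z_t=\mathbb 1(y_t>d_t)$, where the real threshold is any function of the history. A *computing quantizer* sends any binary function of the history and of its own samples up to time $t$. All functions are measurable. A *scheme* consists of these rules and an estimate $\hat b_T$, formed from the seed and the *transcript* $\Gamma=(s_t,z_t)_{t\le T}$.

We write $p$ and $\Phi$ for the standard Gaussian pdf and cdf. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $N$. Define
$$v^2=\|b\|^2+\sigma^2,\qquad \tau^2=v^2-\max_n b_n^2 .$$
Thus $v^2$ is the output variance, and $\tau^2$ is the variance left after the largest tap is removed.

We say that a class of schemes has *optimal accuracy* $\nu(b)=\nu(b,\sigma)$ if the following two statements hold for every $\sigma>0$.

**(L)** For every sequence of schemes in the class, every $b$ and every $\eta>0$,
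$$\liminf_{T\to\infty}\ \sup_{\|b'-b\|\le\eta}T\,\mathbb E_{b'}\|\hat b_T-b'\|^2\gtrsim\nu(b).$$

**(U)** There is one sequence of schemes in the class such that, for every compact set $\Theta$,
$$\limsup_{T\to\infty}\ \sup_{b\in\Theta}\frac{T\,\mathbb E_b\|\hat b_T-b\|^2}{\nu(b)}\lesssim1 .$$

In particular, the schemes in (U) have no prior knowledge of $b$.

Two standard arguments reduce (L) and (U) to bounds on Fisher information. For a fixed seed, $\Gamma$ takes finitely many values, its law is smooth in $b$, and its support does not depend on $b$. Let $J_T(b)$ be its Fisher information matrix.

**Lemma II.1.** Let $\delta$ be a unit vector. Suppose there are $\eta_0,K,\nu_0>0$ such that
$$\delta^\top J_T(b+\theta\delta)\delta\le (T+K)/\nu_0$$
for all $|\theta|\le\eta_0$, all $T$, all schemes in the class and all seeds. Then the left side of (L) is at least $\nu_0$. In every class it is at least $\sigma^2$.

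*Proof.* We may take $\eta\le\eta_0$. Give $\theta$ the prior $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$, whose Fisher information is $\pi^2/\eta^2$. By the van Trees inequality [12], the Bayes risk for each seed is at least $((T+K)/\nu_0+\pi^2/\eta^2)^{-1}$. Average over the seed and let $T\to\infty$. The last claim holds because the unquantized data have information $T\sigma^{-2}I$. ∎

A *block experiment* is a set of quantization rules for $n\ge N$ time slots, together with resulting data $Z$ held by the estimator or by one computing quantizer.

**Lemma II.2.** Let $\nu$ be positive and continuous in $b$. Suppose that for every $b$ the class contains a block experiment, which may depend on $b$, whose Fisher information $J$ at $b$ satisfies $\delta^\top J\delta\gtrsim n/\nu(b)$ for all unit vectors $\delta$. Then (U) holds.

*Proof.* The proof is given in Appendix A. ∎

The scheme behind Lemma II.2 locates $b$ roughly in a short pilot stage, repeats the experiment designed for a nearby point, and solves a moment equation. We therefore specify each algorithm below by its block experiment at a design point $b$. To bound $J$ we often use the information inequality
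$$\delta^\top J\delta\ge(\partial_\delta\mathbb E\Psi)^2/\mathbb E\Psi^2,\tag{1}$$
which holds for any bounded statistic $\Psi(Z)$. Here $\partial_\delta$ differentiates the true parameter in the direction $\delta$, with the design held fixed.

### B. Identification Scheme

As in [1], we use threshold probabilities to recover $v$ and the correlations $\rho_n=b_n/v$. We also subtract from the output bit a prediction $z^*$ that depends only on the input. This leaves the sensitivity of the mean to $b$ unchanged, and it reduces the variance when one tap dominates.

> **Algorithm 1**
> - Let $k$ maximize $|b_k|$, and let $\epsilon\in\{\pm1\}$ satisfy $\epsilon b_k=|b_k|$. Use two sub-blocks of $N+1$ slots. In each, $t$ denotes the last slot.
> - In the first, set the input thresholds to $\epsilon$ and the output threshold to $v$. Put $z^*=\mathbb 1(\epsilon u_{t-k}>1)$ and $\Psi_0=z_t-z^*$.
> - In the second, set all thresholds to zero. Put $z^*=\mathbb 1(\epsilon u_{t-k}>0)$ and $\Psi_n=(z_t-z^*)(2s_{t-n}-1)$ for $n=1,\dots,N$.

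**Lemma II.3.** Algorithm 1 has $\delta^\top J\delta\gtrsim1/(v\tau)$ for all unit vectors $\delta$.

*Proof.* Let the true parameter be $b'$, with corresponding $v'$ and $\rho'_n$. By the arcsine law, up to terms that do not depend on $b'$,
$$\mathbb E\Psi_0=\Phi(-v/v'),\qquad \mathbb E\Psi_n=\pi^{-1}\arcsin\rho_n' .$$
Since $\delta_n=v\,\partial_\delta\rho_n+b_n\partial_\delta\log v$, at least one of these means has $|\partial_\delta\mathbb E\Psi_n|\gtrsim1/v$.

The derivative of a standard bivariate Gaussian cdf in its correlation $r$ equals the density [13], which is at most $1/(2\pi\sqrt{1-r^2})$. Hence two standard Gaussian variables with correlation $r\ge0$ fall on opposite sides of a common threshold with probability at most
$$\pi^{-1}\arccos r\le\tfrac12\sqrt{1-r^2}.\tag{2}$$
For $y_t/v$ and $\epsilon u_{t-k}$ this gives $\mathbb E\Psi_n^2\le\tau/(2v)$. Now apply (1). ∎

### C. Lower Bound for Arbitrary Threshold Adaptation

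Each transcript confines the inputs and noises to a polytope, whose output faces move with $b$. A thin slab between parallel faces is very informative, because a small movement changes its probability by a large fraction. For a gain system with little noise, the input and output faces are nearly parallel, and Algorithm 1 exploits this. With two significant taps no faces are nearly parallel. Adapting the thresholds can translate the faces, but it cannot rotate them. The next theorem makes this precise.

**Theorem II.4.** Under Assumptions 1–3, every scheme with two comparators satisfies
$$\delta^\top J_T(b)\delta\lesssim\frac{T}{v\tau}\tag{3}$$
for all $T$, all $b$, all seeds and all unit vectors $\delta$. The optimal accuracy with two comparators is $\nu=v\tau$.

*Proof.* Inequality (3) is proved in Appendix B. It gives (L) by Lemma II.1 and continuity of $v\tau$. Lemmas II.2 and II.3 give (U). ∎

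*Remark II.1.* At every noise level, $v\tau$ is at least $\|b\|$ times the second largest $|b_n|$. This is the error floor. After the pilot stage, Algorithm 1 uses a fixed periodic pattern of thresholds, so further adaptation gains at most a factor depending on $N$.

## III. Quantizers With Computation

We keep Assumptions 1–3 and now allow one or both quantizers to compute. As in [1], the estimator can forward the bits of either quantizer to the other.

### A. Computation at the Input Quantizer

An input quantizer that stores its samples can predict the output bit from the whole regressor.

> **Algorithm 2**
> - If $b=0$, use Algorithm 1.
> - Otherwise use Algorithm 1 with $z^*=\mathbb 1(b^\top\varphi_t>\|b\|)$ in the first sub-block and $z^*=\mathbb 1(b^\top\varphi_t>0)$ in the second.
> - Form the statistics $\Psi_n$ at the input quantizer.

One might hope to do better by steering the output threshold to within $\sigma$ of $y_t$, as is done for known inputs. However, only a bounded number of bits about $\varphi_t$ can be sent before $y_t$ is quantized.

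**Theorem III.1.** Under Assumptions 1–3, with a computing input quantizer and an output comparator, the optimal accuracy is $\nu=v\sigma$.

*Proof.* For $b\ne0$, the correlation between $y_t$ and $b^\top\varphi_t$ is $\|b\|/v$. By (2), the proof of Lemma II.3 applies to Algorithm 2 with $\sigma$ in place of $\tau$. For $b=0$ we have $\tau=\sigma$. Lemma II.2 now gives (U).

For (L), let $b\ne0$ and $\delta=b/\|b\|$, and fix the seed. Revealing all the inputs can only increase the information. The chain rule then gives
$$\delta^\top J_T\delta\le\frac1{\sigma^2}\sum_{t=1}^T\mathbb E\Big[(\delta^\top\varphi_t)^2\,\psi\Big(\frac{b^\top\varphi_t-d_t}{\sigma}\Big)\Big],\qquad\psi=\frac{p^2}{\Phi(1-\Phi)} .$$
The bits sent before time $t-N$ are independent of $\varphi_t$. Given these bits, $d_t$ has at most $4^N$ possible values. Summing over those values bounds each expectation by
$$4^N\,\sup_x\{x^2p(x)\}\,\frac{\sigma}{\|b\|}\int\psi\ \lesssim\ \frac\sigma{\|b\|}.$$
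By Lemma II.1, the left side of (L) is $\gtrsim\max(\sigma\|b\|,\sigma^2)\gtrsim v\sigma$. The bound $\sigma^2$ also covers $b=0$. ∎

### B. Computation at the Output Quantizer

This is the architecture of [1, Algorithm 3]. Let $B(\omega)=\sum_nb_ne^{-i\omega n}$, and write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. Define $m\in(0,1]$ by
$$m=\Big\langle\frac{\sigma^2}{\sigma^2+m|B|^2}\Big\rangle.\tag{4}$$
The right side is continuous and nonincreasing in $m$, and equals $1$ at $m=0$. Hence the solution exists, is unique, and is continuous in $b$. Jensen's inequality gives $m^2\|b\|^2\ge\sigma^2(1-m)$. Considering $m\le1/2$ and $m>1/2$ separately, we obtain
$$\sigma\le2mv.\tag{5}$$

We first explain (4) heuristically. The output quantizer can reconstruct the input by deconvolution, except near frequencies where $|B|$ is small. There it must rely on the input bits. Suppose that it knows each $u_t$ to within $m$. An input bit is then informative with probability about $m$, and in that case it has precision $m^{-2}$. On average the bits act like measurements of precision $1/m$. The Wiener smoothing error is therefore
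$$m^2=\big\langle(1/m+|B|^2/\sigma^2)^{-1}\big\rangle,$$
which is (4).

The algorithm dithers the input threshold at this scale.

> **Algorithm 3**
> - If $m>1/(512N^2)$, use Algorithm 1. Otherwise put $h=128Nm$ and choose a sufficiently large block length $n$.
> - Set $c_t=e_t+h\lambda_t$, where the $e_t$ are uniform on $\{\pm1\}$, the $\lambda_t$ are standard logistic, and all are independent.
> - The output quantizer retains $Z=(y_{N+1},\dots,y_n,\ s_1,\dots,s_n,\ e_1,\dots,e_n)$.

**Theorem III.2.** Under Assumptions 1–3, with an input comparator and a computing output quantizer, the optimal accuracy is $\nu=v^2m$.

*Proof.* Appendix C shows that Algorithm 3 satisfies the hypothesis of Lemma II.2, which gives (U). Appendices D and E show that every scheme in this class satisfies
$$b^\top J_T(b)\,b\lesssim\frac{T+1/m}{m}.\tag{6}$$
For $b\neq0$, apply Lemma II.1 with $\delta=b/\|b\|$. The left side of (L) is then $\gtrsim\|b\|^2m+\sigma^2\ge v^2m$. The bound $\sigma^2$ covers $b=0$. ∎

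### C. Computation at Both Quantizers

If neither quantizer has to be monotone, both can encode their samples modulo a period. The periods can be matched so that the predictable part of the output cancels. Periodic one-bit quantizers are known from [14], and the benefit of high correlation to two computing terminals is known from [11]. We include this case to complete the comparison.

> **Algorithm 4**
> - Use sub-blocks $n=1,\dots,N$, each with $N+1$ slots and last slot $t$. For each sub-block draw independent phases $\theta_1,\dots,\theta_N$, uniform on $[0,2\pi)$.
> - At time $t-j$, $j=1,\dots,N$, the input quantizer sends a random sign with conditional mean $\cos\big((b_j/\sigma+\mathbb 1(j=n))u_{t-j}+\theta_j\big)$.
> - At time $t$ the output quantizer sends a random sign with conditional mean $\cos(y_t/\sigma+\sum_j\theta_j)$.
> - The signs are randomized independently, and the estimator forms their product $\Psi_n$.

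**Theorem III.3.** Under Assumptions 1–3, with two computing quantizers, the optimal accuracy is $\nu=\sigma^2$. It is attained by quantizers that store no samples.

*Proof.* Lemma II.1 gives (L). Let $\mathbf e_n$ be the $n$-th unit vector. Averaging first over the phases and then over the signals gives
$$\mathbb E_{b'}\Psi_n=2^{-N}\exp\Big(-\frac12-\frac12\Big\|\frac{b'-b}\sigma-\mathbf e_n\Big\|^2\Big).$$
Hence $\partial_\delta\mathbb E\Psi_n=2^{-N}e^{-1}\delta_n/\sigma$, while $\Psi_n^2=1$. Now (1) and Lemma II.2 give (U). ∎

### D. Behaviour at Low Noise

The four accuracies are ordered:
$$\sigma^2\le v\sigma\lesssim v^2m\lesssim v\tau .$$
The middle inequality is (5). The last follows from Theorems II.4 and III.2, because a computing quantizer can imitate a comparator. Each of the three ratios can be arbitrarily large, as the next result shows.

**Corollary III.4.** Fix $b\ne0$ and let $\sigma\to0$. Then the optimal accuracies have the orders in the last column of Table I, with constants depending on $b$.

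*Proof.* Only $m$ needs discussion. Put $\varepsilon^2=\sigma^2/m$, which tends to zero by (5). Then (4) reads $m=\langle\varepsilon^2/(\varepsilon^2+|B|^2)\rangle$.

If $B$ has no real zero, this is of order $\varepsilon^2$, so $m$ is of order $\sigma$. A zero of multiplicity $k$ contributes a term of order $\int\varepsilon^2/(\varepsilon^2+\omega^{2k})\,d\omega$, which is of order $\varepsilon^{1/k}$. The largest $k$ dominates. Thus $m^{2k}$ is of order $\sigma^2/m$. ∎

For example, take $y_t=u_{t-1}+u_{t-2}+\sigma w_t$. The normalized error has order $1$ with two comparators, $\sigma^{2/3}$ with computation at the output, $\sigma$ with computation at the input, and $\sigma^2$ with computation at both.

## IV. Conclusion

We have determined, up to factors depending on the order, the asymptotic accuracy with which an FIR system can be identified from binary input and output observations under Assumptions 1–3. Table I collects the results. The lower bounds also apply to any larger model that contains this one, such as a model with unknown distributions. The upper bounds use the Gaussian model and the known variances. We have not optimized the dependence on $N$, and several steps lose factors at least exponential in $N$. Exact constants, coloured inputs and recursive versions of the schemes are not treated here.

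**Table I.** Optimal accuracy: the order of $T$ times the mean square error.

| Computation | Scheme | All $b$ and $\sigma>0$ | Fixed $b\neq0$, $\sigma\to0$ |
|---|---|---|---|
| None | Algorithm 1 | $v\tau$ | $1$ with at least two nonzero taps; $\sigma$ with one |
| Output only | Algorithm 3 | $v^2m$ | $\sigma$ without unit circle zeros; $\sigma^{2/(2k+1)}$ if their largest multiplicity is $k\geq1$ |
| Input only | Algorithm 2 | $v\sigma$ | $\sigma$ |
| Both | Algorithm 4 | $\sigma^2$ | $\sigma^2$ |

## Appendix

### A. Proof of Lemma II.2

Fix $b$, and let $\Psi$ be $J^{-1}$ times the score of $Z$ at $b$. This score is a conditional expectation of a quadratic polynomial in Gaussian variables, so it has all moments. For $b'$ near $b$, the likelihood ratio of the unquantized block is a smooth function of $b'$ with values in $L^2$. Hence $\mu(b')=\mathbb E_{b'}\Psi$ is continuously differentiable, with $\nabla\mu(b)=I$. Also $\mathbb E_{b'}\|\Psi\|^2$ is continuous and equals $\operatorname{tr}J^{-1}$ at $b$. There is therefore a closed ball $U_b$ about $b$, of radius at most $1$, on which
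$$\|\mu(b')-\mu(b'')\|\ge\tfrac12\|b'-b''\|,\qquad\mathbb E_{b'}\|\Psi\|^2\lesssim\nu(b')/n .$$

Repeat the experiment during $T-o(T)$ slots, leaving gaps of $N$ slots so that the repetitions are i.i.d. Let $\bar\Psi$ be the average, and let $\hat b$ minimize $\|\mu(\cdot)-\bar\Psi\|$ over $U_b$. If the true parameter $b'$ lies in $U_b$, then $\|\hat b-b'\|\le4\|\bar\Psi-\mu(b')\|$. Since $n+N\le2n$, this gives $\mathbb E_{b'}\|\hat b-b'\|^2\lesssim\nu(b')/T$ for large $T$. If $\hat b$ is computed at a quantizer, it is rounded to precision $1/T$ and sent in the last $O(\log T)$ slots.

It remains to choose the ball. Cover $\{\|b\|\le j\}$ by finitely many open balls concentric with such $U_b$ and of half their radius. Use the first $\lfloor\sqrt T\rfloor$ slots, in independent blocks, to estimate $\mathbb P(y_t>1)$ and $\mathbb P(u_{t-l}>0,\,y_t>0)$ for $l=1,\dots,N$. These probabilities are continuous in $b$ and determine $v$ and the $\rho_l$, and hence $b$.

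Form the minimum distance pilot estimate in $\{\|b\|\le j\}$, and select a half-radius ball containing it. By compactness and Hoeffding's inequality, the corresponding $U_b$ contains the true parameter except with probability $O(e^{-c\sqrt T})$, uniformly on $\{\|b\|\le j\}$, for some $c>0$. The final error is bounded on the exceptional event, so that event contributes $o(1/T)$. After a gap of $N$ slots, the main stage uses data independent of the pilot.

The risk is thus $\lesssim\nu(b)/T$ on $\{\|b\|\le j\}$ for all $T\ge T_j$, with a constant independent of $j$. Letting $j$ grow sufficiently slowly with $T$ proves (U).

### B. Proof of Inequality (3)

Fix the seed and a unit vector $\delta$. Let $\xi$ be the standard Gaussian vector consisting of $u_{1-N},\dots,u_T$ and $w_1,\dots,w_T$. Write $y_t=a_t^\top\xi$, so that $\|a_t\|=v$.

A value $\gamma$ of the transcript fixes all the thresholds. Hence $\{\Gamma=\gamma\}$ is an intersection of $2T$ half-spaces, which we call the *constraints* of $\gamma$. Whatever the scheme, their normals are the vectors $a_s$ and the coordinate vectors of the $u_s$.

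*Step 1: A plane in which no other face is parallel to the face of $y_t$.* Fix $t$, and let $\mathcal S$ be the span of the coordinates $u_s,w_s$ with $|s-t|\le2N$. Only constraints at times between $t-2N$ and $t+3N$ can have normals that are not orthogonal to $\mathcal S$. There are at most $12N$ of them.

Let $\mathbf n\ne0$ be the projection onto $\mathcal S$ of the normal of a constraint other than that on $y_t$. The sine of the angle between $\mathbf n$ and $a_t$ is at least $\tau/(Nv)$, for the following reasons.

- For an input constraint, the cosine is at most $\max_n|b_n|/v$ in magnitude.
- For $a_s$ with $|s-t|\ge N$, we have $\mathbf n\perp a_t$.
- For $a_s$ with $j=|s-t|\in\{1,\dots,N-1\}$, we have $\mathbf n=a_s$ and $|a_s^\top a_t|=|\sum_nb_nb_{n+j}|\le\|b\|^2\cos\frac\pi{N+1}$. Indeed, the matrix of this quadratic form is half the adjacency matrix of a disjoint union of paths, each with at most $N$ vertices.

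Choose a unit vector $e$ uniformly at random in $\mathcal S\cap a_t^\perp$, whose dimension is between $1$ and $8N+1$. By a union bound, some choice satisfies
$$|\mathbf n^\top e|\ge\kappa\|\mathbf n\|\quad\text{for all such }\mathbf n,\qquad\text{where }1\ge\kappa\gtrsim\tau/v.\tag{7}$$
Decompose $\xi=xe+ha_t/v+\xi'$ orthogonally. Then $x$ and $h$ are standard Gaussian, $x,h,\xi'$ are independent, and $y_t=vh$.

*Step 2: The derivative as a sum of fluxes.* Given $\xi'$ and $\gamma$, let $M_{t,\gamma}$ be the Gaussian measure of the set of $(x,h)$ at which all constraints of $\gamma$ hold. Put $h_0=d_t/v$. Let $\mathcal I$ be the interval of $x$ for which $(x,h_0)$ satisfies all constraints of $\gamma$ other than that on $y_t$. Define
$$A_{t,\gamma}=(2z_t-1)\,\frac{p(h_0)}v\int_{\mathcal I}\delta^\top\varphi_t\ p(x)\,dx,$$
where $\varphi_t$ is evaluated at $(x,h_0,\xi')$.

Given the inputs, the constraint on $y_t$ contributes the factor $\Phi((2z_t-1)(b^\top\varphi_t-d_t)/\sigma)$ to the probability of $\gamma$. The derivative of this factor is $(2z_t-1)\delta^\top\varphi_t$ times the conditional density of $y_t$ at $d_t$. The product rule therefore gives
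$$\partial_\delta\mathbb P(\Gamma=\gamma)=\sum_{t=1}^T\mathbb EA_{t,\gamma}.\tag{8}$$

*Step 3: The squared flux is bounded by the mass.* Let $R$ be the norm of the coordinates $u_{t-N},\dots,u_{t-1}$ of $\xi'$, so that $\mathbb ER^2\le N$. We claim that
$$A_{t,\gamma}^2\lesssim\frac{(1+R)^2}{\kappa v^2}\,M_{t,\gamma}.\tag{9}$$
We may assume that $\mathcal I$ has positive length. Let $x_0$ be the point of its closure nearest to zero, and put $\ell=\min(|\mathcal I|,\,1/(1+|x_0|))$. We have $|\delta^\top\varphi_t|\le(1+R)(1+|h_0|)(1+|x|)$. Bounding the integral either by the length of $\mathcal I$ or by the Gaussian tail gives
$$|A_{t,\gamma}|\lesssim v^{-1}(1+R)\,(1+|h_0|)p(h_0)\,(1+|x_0|)p(x_0)\,\ell .$$

Next, suppose that $[x-r,x+r]\subset\mathcal I$ and $|h-h_0|\le\kappa r$. By (7), the linear form of every other constraint takes at $(x,h)$ a value between its values at $(x\pm r,h_0)$. So $(x,h)$ satisfies all these constraints.

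The interval $\mathcal I$ contains an open interval of length $\ell$ lying within distance $\ell$ of $x_0$. Consider the open rectangle over its middle third, of height $\kappa\ell/(3(1+|h_0|))$, on the side of $h_0$ selected by $z_t$. This rectangle satisfies all constraints of $\gamma$, and on it $p(x)p(h)\gtrsim p(x_0)p(h_0)$. Hence
$$M_{t,\gamma}\gtrsim\frac{\kappa\ell^2\,p(x_0)\,p(h_0)}{1+|h_0|}.$$
Since $(1+|x|)^3p(x)$ is bounded, (9) follows.

*Step 4: Summation over time.* Define $G_t=A_{t,\Gamma}/M_{t,\Gamma}$. By (9), the flux vanishes whenever the mass does. Conditioning on $\xi'$ thus gives $\mathbb E[\mathbb 1(\Gamma=\gamma)G_t]=\mathbb EA_{t,\gamma}$. By (8), the score of $\Gamma$ is $\mathbb E[\sum_tG_t\mid\Gamma]$, so
$$\delta^\top J_T\delta\le\mathbb E\Big(\sum_tG_t\Big)^2.$$
We need three properties of $G_t$.

First, given $\xi'$, all but at most $12N$ of the bits are determined by the bits before them. At most $2^{12N}$ transcripts therefore have $M_{t,\gamma}>0$. By (7) and (9),
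$$\mathbb EG_t^2=\mathbb E\sum_{\gamma:\,M_{t,\gamma}>0}\frac{A_{t,\gamma}^2}{M_{t,\gamma}}\lesssim\frac1{v\tau}.$$

Second, the constraints of $\Gamma$ after time $t+3N$ do not involve $(x,h)$, and they hold at $\xi$. They affect neither $A_{t,\Gamma}$ nor $M_{t,\Gamma}$. Hence $G_t$ depends only on the signals up to time $t+3N$.

Third, $\mathbb E[G_t\mid\xi']=\sum_\gamma A_{t,\gamma}=0$. To see this, group the transcripts by their bits before time $t$, which fix $h_0$. Take a point $(x,h_0)$ that satisfies these earlier constraints. For each value of $z_t$, exactly one transcript in the group has all its other constraints satisfied at this point. The two contributions have opposite signs and cancel.

The signals before time $t-2N$ are functions of $\xi'$. The last two properties therefore give $\mathbb EG_sG_t=0$ when $t-s>5N$. The first property and the Cauchy–Schwarz inequality now give (3).

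### C. Fisher Information of Algorithm 3

If $m>1/(512N^2)$, then $v\tau\le v^2\lesssim v^2m$ and Lemma II.3 suffices. Assume that $m\le1/(512N^2)$, so that $h\le1/(4N)$. Let $\delta$ be a unit vector. The terms $o(n)$ below may depend on $b$ and $\sigma$, but are uniform in $\delta$.

Write the retained outputs as $y=Hu+\sigma w$, where $u=(u_1,\dots,u_n)$ and $H$ is the $(n-N)\times n$ convolution matrix of $b$. Let $\Delta$ be the corresponding matrix of $\delta$, and put $Q=I+H^\top H/\sigma^2$. For diagonal $W\succeq0$, define $M(W)=\sigma^{-2}I-\sigma^{-4}H(Q+W)^{-1}H^\top$. Then
$$g^\top M(W)g=\min_x\big\{x^\top(I+W)x+\|Hx-g\|^2/\sigma^2\big\}.\tag{10}$$
In particular, $M$ is nondecreasing in $W$, and $M(0)=(\sigma^2I+HH^\top)^{-1}$.

*Step 1: A variance inequality.* The Brascamp–Lieb inequality [15, Theorem 4.1] states that, under a probability density $e^{-U}$ with $U$ twice continuously differentiable and $\nabla^2U\succ0$,
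$$\operatorname{Var}S\le\mathbb E[\nabla S^\top(\nabla^2U)^{-1}\nabla S]$$
for every continuously differentiable $S$ of finite variance.

Let $F$ be the logistic cdf. Then $\mathbb P(s_t=1\mid u,e)=F((u_t-e_t)/h)$, and $-(\log F)''=F'$ is even. The negative log-density of $u$ given $Z$ therefore has Hessian $Q+W$, where $W_{tt}=h^{-2}F'((u_t-e_t)/h)$.

The score of the complete data is $S=(y-Hu)^\top\Delta u/\sigma^2$, and $\delta^\top J\delta=\mathbb ES^2-\mathbb E\operatorname{Var}(S\mid Z)$. We have $\nabla_uS=-H^\top\Delta u/\sigma^2+\Delta^\top w/\sigma$, and $w$ is independent of $(u,W)$. Using also $(Q+W)^{-1}\preceq Q^{-1}$, we obtain
$$\delta^\top J\delta\ge\mathbb E[u^\top\Delta^\top M(W)\Delta u]-\operatorname{tr}\big(\Delta(\sigma^2I+H^\top H)^{-1}\Delta^\top\big).$$
The last trace equals $\operatorname{tr}(\Delta^\top M(0)\Delta)+o(n)$. Indeed, the two traces agree for circulant matrices, and $H$ and $\Delta$, padded with zero rows, differ from circulants by matrices of bounded rank and norm.

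Put $\iota_t=\mathbb 1(|u_t-e_t|\le h)$ and $\beta=1/(6h^2)$. Since $F'(1)>1/6$, we have $W\succeq\tilde W:=\beta\operatorname{diag}(\iota_t)$. The $\iota_t$ are i.i.d. with mean $q\in[h/4,h]$.

Given $\iota$, the $u_t$ are independent and symmetric, with second moments at least $1/4$. For the moment bound, note that $\iota_t=1$ forces $|u_t|\ge1/2$, while $u_te_t<0$ forces $\iota_t=0$. Let $g_j$ be column $j$ of $\Delta$, and put $f_j(W)=g_j^\top M(W)g_j$. It follows that
$$\delta^\top J\delta\ge\frac14\sum_j\mathbb E\big[f_j(\tilde W)-f_j(0)\big]-o(n),\tag{11}$$
where every summand is nonnegative.

*Step 2: Most inputs are determined to within order $h$.* We use a leave-one-out identity familiar from random matrix theory [16]. Let $\Sigma_i$ be the $(i,i)$ entry of $(Q+\tilde W)^{-1}$, computed with $\iota_i$ set to zero. It is independent of $\iota_i$. The Sherman–Morrison formula, convexity of the matrix inverse, and $q\beta\le1/m$ give
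$$\begin{aligned}q\sum_i\mathbb E\frac{\beta\Sigma_i}{1+\beta\Sigma_i}&=\mathbb E\operatorname{tr}\big(\tilde W(Q+\tilde W)^{-1}\big)\\&\le n-\operatorname{tr}\big(Q(Q+q\beta I)^{-1}\big)\\&\le\operatorname{tr}\big(\sigma^2(\sigma^2I+mH^\top H)^{-1}\big)=nm+o(n).\end{aligned}$$
The last equality follows from the circulant comparison and (4). Hence
$$\sum_i\mathbb P(\beta\Sigma_i>1)\le\frac{2nm}{q}+o(n)\le\frac{n}{16N}+o(n).$$

For $N\le j\le n-N$, let $I_j=\{i:|i-j|<N\}$. Let $W^\circ$ be $\tilde W$ with its entries on $I_j$ set to zero, and put $\Sigma^\circ=(Q+W^\circ)^{-1}$. Call $j$ *good* if $\beta\Sigma^\circ_{ii}\le1$ for all $i\in I_j$.

The event that $\iota$ vanishes on $I_j$ is independent of $W^\circ$ and has probability at least $1-2Nh\ge1/2$. On this event, $\Sigma^\circ_{ii}=\Sigma_i$ for $i\in I_j$. Therefore
$$\sum_j\mathbb P(j\text{ is not good})\le2\sum_j\sum_{i\in I_j}\mathbb P(\beta\Sigma_i>1)\le\frac n4+o(n).\tag{12}$$

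*Step 3: Each good index contributes order $1/(mv^2)$.* The vector $g_j$ has norm $1$ and is supported on the outputs $j+1,\dots,j+N$. These outputs involve only the inputs in $I_j$. We have
$$f_j(0)=\max_\chi\big\{2\chi^\top g_j-\chi^\top(\sigma^2I+HH^\top)\chi\big\}.$$
The matrix here is Toeplitz with symbol $\sigma^2+|B|^2$, and the Fourier transform of $g_j$ has squared modulus at most $N$. Extending the maximum to all $\chi\in\ell^2(\mathbb Z)$ gives
$$f_j(0)\le N\big\langle(\sigma^2+|B|^2)^{-1}\big\rangle\le\frac{Nm}{\sigma^2}\le\frac1{8\sigma^2}.$$

Condition on $W^\circ$, suppose that $j$ is good, and let $x$ attain the minimum in (10) for $W^\circ$ and $g_j$. There are two cases.

- If $\|Hx-g_j\|\ge1/2$, then $f_j(\tilde W)-f_j(0)\ge1/(8\sigma^2)$. This is $\gtrsim1/(mv^2)$ by (5).
- Otherwise $\sum_{t=j+1}^{j+N}(Hx)_t^2\ge1/4$, so some $i\in I_j$ has $x_i^2\ge1/(8N^2v^2)$. With conditional probability $q$ we have $\iota_i=1$. In that case monotonicity and the Sherman–Morrison formula give
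$$f_j(\tilde W)\ge f_j(W^\circ)+\frac{\beta x_i^2}{1+\beta\Sigma_{ii}^\circ}\ge f_j(0)+\frac{\beta x_i^2}2.$$
Since $q\beta\ge1/(24h)\gtrsim1/m$, the conditional mean of $f_j(\tilde W)-f_j(0)$ is again $\gtrsim1/(mv^2)$.

Together with (11) and (12), this shows that $\delta^\top J\delta\gtrsim n/(v^2m)$ for all sufficiently large $n$.

### D. Input Perturbations That the Output Hardly Reveals

The lower bound in Theorem III.2 uses slowly modulated sinusoids that the system strongly attenuates.

**Lemma A.1.** There are a frequency $\omega_0$ and an integer $L$ with $1\le L\lesssim1/m$ that have the following property. Let the real sequence $f$ be supported on an interval of length $3L$, with $j$-th differences bounded by $\alpha L^{-j}$ for $j=0,\dots,N$. Then, for every $\theta$, the sequence $x_t=f(t)\cos(\omega_0t+\theta)$ satisfies
$$\|x\|^2+\|b*x\|^2/\sigma^2\lesssim\alpha^2/m^2 .$$

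*Proof.* By spectral factorization, $\sigma^2+m|B(\omega)|^2=|A(e^{i\omega})|^2$ for a polynomial $A$ whose zeros $\zeta_j=|\zeta_j|e^{i\omega_j}$ lie in the open unit disc. After multiplying by the variable, we may assume that its degree is between $1$ and $N$. Put $\eta_j=1-|\zeta_j|$, and let $A_j$ be the maximum of $|A(e^{i\omega'})|$ over $|\omega'-\omega_j|\le\eta_j$.

Given $\omega$, let $\zeta_j$ be a zero nearest to $e^{i\omega}$. For $|\omega'-\omega_j|\le\eta_j$ we have $|e^{i\omega'}-\zeta_j|\le2\eta_j$. For every other zero,
$$|e^{i\omega'}-\zeta_l|\le2\eta_j+|\zeta_j-e^{i\omega}|+|e^{i\omega}-\zeta_l|\le4|e^{i\omega}-\zeta_l| .$$
Hence $A_j\le4^N\eta_j|A(e^{i\omega})|/|e^{i\omega}-\zeta_j|$. Since $\langle|e^{i\omega}-\zeta_j|^{-2}\rangle=(1-|\zeta_j|^2)^{-1}\le1/\eta_j$, equation (4) gives
$$m/\sigma^2=\langle|A|^{-2}\rangle\le16^N\sum_j\eta_j/A_j^2 .$$

Take the index $j$ of the largest term, and set $\omega_0=\omega_j$ and $L=\lceil1/\eta_j\rceil$. With $B_*=\max_{|\omega-\omega_0|\le1/L}|B(\omega)|$, we obtain $L(\sigma^2+mB_*^2)\lesssim\sigma^2/m$. That is,
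$$L\lesssim1/m,\qquad LB_*^2\lesssim\sigma^2/m^2.\tag{13}$$

Expand $\sum_nb_ne^{-i\omega_0n}\zeta^n=\sum_{j=0}^N\beta_j(\zeta-1)^j$. This polynomial is bounded by $B_*$ at the points $e^{-il/(NL)}$, $l=0,\dots,N$. Lagrange interpolation at these points gives $|\beta_j|\lesssim B_*L^j$.

Let $\mathsf D$ be the unit delay. The response of the system to $f(t)e^{i\omega_0t}$ is $e^{i\omega_0t}\sum_j\beta_j(\mathsf D-1)^jf(t)$. Thus $|(b*x)_t|\lesssim\alpha B_*$, on a support of size $\lesssim L$. Also $\|x\|^2\lesssim\alpha^2L$. The claim follows from (13) and $m\le1$. ∎

### E. Proof of Inequality (6)

Fix the seed. Now let $u=(u_{1-N},\dots,u_T)$ and $n=T+N$. Write $y=Hu+\sigma w$ for the outputs at times $1,\dots,T$, and put $Q=I+H^\top H/\sigma^2$.

For $t\ge1$ put $X_t=u_t-c_t$. Let $W$ be diagonal, with entries $X_t^{-2}$ for $t\ge1$ and zero for $t\le0$. These weights define the Dikin metric [17] of the orthant selected by the input bits. Define the nonnegative quadratic form
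$$\mathcal E(g)=\min_x\big\{x^\top Qx+(x-g)^\top W(x-g)\big\},$$
and let $c$ be the vector of thresholds, padded with zeros for $t\le0$.

*Step 1: A transport bound.* We show that
$$b^\top J_T\,b\le4\,\mathbb E\,\mathcal E(c)+4n.\tag{14}$$

The output bits depend only on $y$ and on earlier bits. Hence, up to a null set, $\{\Gamma=\gamma\}=\{u\in O_\gamma,\ y\in Y_\gamma\}$. Here $O_\gamma$ is the open convex set that fixes the signs of the $X_t$ for the thresholds $c=c(\gamma)$, and $Y_\gamma$ is measurable.

On $O_\gamma$, let $V(u)=(Q+W)^{-1}Wc$ be the minimizer in $\mathcal E(c)$. Put $a_t=(V_t-c_t)/X_t$ for $t\ge1$, and $a_t=0$ otherwise. Then
$$V^\top QV+\|a\|^2=\mathcal E(c)\le c^\top Qc,$$
so $V$ and $a$ are bounded on $O_\gamma$. Differentiating $(Q+W)V=Wc$ gives
$$\nabla V=2(Q+W)^{-1}W\operatorname{diag}(a).$$
This is bounded too, because $(Q+W)^{-1}W=I-(Q+W)^{-1}Q$. The matrix $P=W^{1/2}(Q+W)^{-1}W^{1/2}$ satisfies $0\preceq P\preceq I$, so
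$$\operatorname{tr}\big((\nabla V)^2\big)=4\operatorname{tr}\big((P\operatorname{diag}(a))^2\big)\le4\|a\|^2 .$$

Consider the map $\Lambda(u)=(u+\varepsilon V)/(1+\varepsilon)$. It satisfies $\Lambda_t-c_t=X_t(1+\varepsilon a_t)/(1+\varepsilon)$ for $t\geq1$, and $V$ is Lipschitz on $O_\gamma$. For small $|\varepsilon|$ it therefore maps $O_\gamma$ injectively into itself, for each of the finitely many $\gamma$.

Bound the probability of $\gamma$ under $(1+\varepsilon)b$ from below by this change of variables, with $y$ held fixed. Apply Jensen's inequality conditionally on $\Gamma=\gamma$, and sum over $\gamma$. The Kullback–Leibler divergence of the transcript laws then satisfies
$$D(P_b\,\|\,P_{(1+\varepsilon)b})\le\mathbb E_b[\ell(\varepsilon)-\ell(0)],$$
where
$$\ell(\varepsilon)=\tfrac12\|\Lambda(u)\|^2+\tfrac12\|w-\varepsilon HV/\sigma\|^2+n\log(1+\varepsilon)-\log\det(I+\varepsilon\nabla V).$$
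Both sides are smooth, nonnegative, and zero at $\varepsilon=0$. We may therefore compare their second derivatives there, which gives
$$b^\top J_T\,b\le\mathbb E\Big[\|V\|^2-4u^\top V+3\|u\|^2+\frac{\|HV\|^2}{\sigma^2}-n+\operatorname{tr}\big((\nabla V)^2\big)\Big].$$
Using $-4u^\top V\le2\|u\|^2+2\|V\|^2$ proves (14).

*Step 2: Reduction to windows.* It remains to show that $\mathbb E\,\mathcal E(c)\lesssim(T+L)/m$, with $L$ and $\omega_0$ from Lemma A.1. Taking $x=0$ gives $\mathcal E(u-c)\le T$. Since $\mathcal E$ is a nonnegative quadratic form, it suffices to bound $\mathbb E\,\mathcal E(u)$.

For $1\le t\le T$, put $r_t=\min(|X_t|,1)$ and $k_t=1+u_t^2$. Let $\lambda$ be Lebesgue measure on $(0,1)$ plus a unit mass at $1$. The threshold $c_t$ depends only on the signals before time $t$, and $(1+u^2)p(u)$ is at most $1$ and has integral $2$. Conditioning successively, starting from the latest time, gives
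$$\mathbb E\big[k_{t_1}\cdots k_{t_j}F(r_{t_1},\dots,r_{t_j})\big]\le2^j\int F\,d\lambda^{\otimes j}\tag{15}$$
for distinct times and any $F\ge0$. This is the only property of the threshold rule used from here on. Note that $\int r^{-2}\mathbb 1(r\ge\rho)\,d\lambda(r)=1/\rho$ for $0<\rho\le1$.

Call $t$ *close* if $r_t<m$. Split $u=g^0+g^1+g^2+g^3$ as follows. For $i=1,2,3$, the vector $g^i$ keeps the entries at close times in the blocks $[jL,(j+1)L)$ with $j\equiv i\pmod 3$. The vector $g^0$ keeps the remaining entries. Taking $x=0$ and using (15) gives $\mathbb E\,\mathcal E(g^0)\lesssim T/m$.

Let $g$ be one of the other three vectors. Its blocks have disjoint windows $((j-1)L,(j+2)L)$. We construct $x$ separately on each window and set it to zero elsewhere. Each row of $H$ meets at most $N$ windows. Hence $\mathcal E(g)$ is at most $N$ times the sum, over the windows, of the *cost*
$$x^\top Qx+\sum_{t}(x_t-g_t)^2/r_t^2 .$$
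Here $x$ denotes the piece supported on the window. Sums over $t$, here and below, run over the times of the window that lie in $[1,T]$. At most $T/L+2$ blocks meet $[1,T]$, so it suffices to achieve expected cost $\lesssim L/m$ on each window.

*Step 3: Interpolation at the closest times.* Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(-1,2)$ and equal to $1$ on $[0,1]$. On window $j$ put $\chi_t=\chi(t/L-j)$, so that $\chi_tg_t=g_t$ there.

If the window has no close time, then $x=0$ has zero cost. Otherwise let $t_1$ minimize $r_t$ over the window, and put
$$x_t'=g_{t_1}\chi_t\cos\big(\omega_0(t-t_1)\big).$$
This agrees with $g$ at $t_1$.

If $t_1$ is the only close time, use $x'$. By Lemma A.1, its cost is
$$\lesssim k_{t_1}\Big(m^{-2}+\sum_{t\ne t_1}k_tr_t^{-2}\,\mathbb 1(r_t\ge m)\Big).$$
Sum over the possible $t_1$ and apply (15) with $r_{t_1}<m$. This case contributes $\lesssim Lm(m^{-2}+L/m)\lesssim L/m$ to the expected cost.

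If there are at least two close times, let $t_2$ have the second smallest $r_t$. Put $r=r_{t_2}$ and $K=3L/|t_2-t_1|\ge1$. The sequence
$$x_t''=x_t'+\Big(g_{t_2}-g_{t_1}\cos\big(\omega_0(t_2-t_1)\big)\Big)\,\chi_t\,\frac{t-t_1}{t_2-t_1}\,\cos\big(\omega_0(t-t_2)\big)$$
agrees with $g$ at both $t_1$ and $t_2$. Define
$$R=m^{-2}+\sum_{t\ne t_1,t_2}k_tr_t^{-2}\,\mathbb 1(r_t\ge r).$$
By Lemma A.1, the cost of $x'$ is $\lesssim k_{t_1}k_{t_2}(r^{-2}+R)$, and the cost of $x''$ is $\lesssim k_{t_1}k_{t_2}K^2R$. Use $x''$ if $r\le m/K^2$, and $x'$ otherwise.

Fix an ordered pair $(t_1,t_2)$. Of the event that this pair is selected, retain only the condition $r_{t_1}\le r<m$, and apply (15) term by term. Integrating over the other $r_t$ replaces $R$ by a quantity $\lesssim m^{-2}+L/r\lesssim1/(mr)$. Integrating over $r_{t_1}$ gives a factor $r$. The pair therefore contributes
$$\lesssim\int_0^{m/K^2}\frac{K^2}m\,dr+\int_{m/K^2}^m\Big(\frac1r+\frac1m\Big)dr\le2+2\log K .$$
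Since $\sum_{d=1}^{3L}\log(3L/d)\le3L$, the sum over all pairs is $\lesssim L^2\lesssim L/m$.

Thus $\mathbb E\,\mathcal E(c)\lesssim(T+L)/m$. Together with (14) and $L\lesssim1/m$, this proves (6).
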